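# Parameter Counting and Identifiability of Logistic Models for Binary Data with Non-ignorable Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection model for repeated binary responses usually consists of two logistic regressions, one for the response and one for dropout. It cannot be identified if it has more parameters than the observed table has degrees of freedom. We prove that for hierarchical regressions on categorical predictors this count is also sufficient: it guarantees that almost every parameter value is determined up to finitely many alternatives, with no instrument. For arbitrary rational design matrices with intercepts, including any equality constraints over time, we give an exact combinatorial formula for the number of identified parameters. It shows that a single mechanism, a hidden translation of the odds, accounts for every failure of counting. Finally, adding one covariate that acts additively on the dropout logit turns finite identifiability into uniqueness.

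## 1. Introduction

Subjects often leave a longitudinal study for reasons related to the response that would have been recorded next. In the contraceptive trial of Machin et al. (1988), two doses of DMPA were compared through a binary response at four visits, and more than a third of the women did not complete the trial. The selection model of Diggle and Kenward (1994) handles such data by letting the dropout probability depend on the current, possibly unobserved, response. An analyst using it must first know whether its parameters are identified.

For categorical data, the customary check compares the number of parameters with the number of observable cells (Baker and Laird, 1988). This condition is necessary, but it is not sufficient in general. Exact results are available for models with one or two binary responses (Glonek, 1999) and for certain graphical models (Ma, Geng and Hu, 2003). Morikawa and Kano (2014) reduced the problem for conditional models to one system of equations per visit, and solved it for the logistic AR(1) and AR(2) models. They recommended counting the unknowns of each system, noted that nonlinearity leaves the count inconclusive, and asked what happens under equality constraints over time.

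Other sufficient conditions use an instrument, that is, a predictor of the response excluded from the dropout model (Wang, Shao and Kim, 2014; Beppu and Morikawa, 2023). They may instead use a continuous response (Miao, Ding and Geng, 2016) or a model for the respondents only (Morikawa and Kim, 2021). Products of two logistic regressions with a shared design have been treated using continuous covariates (Tomo, Eguchi and Yoneoka, 2026). The rank of the information matrix of any one model can be evaluated numerically (Rothenberg, 1971), but this does not say which models are identified, or why.

We answer that question for logistic conditional models. Theorem 2.1 determines the generic rank for every pair of rational designs with intercepts. Theorem 2.2 shows that for hierarchical models the rank is simply the smaller of the number of parameters and the number of cells. Theorem 2.3 gives global uniqueness.

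The proofs pass to a complex pole of the logistic function. There the model degenerates to a coordinatewise product of two linear spaces, whose dimension was found by Bernstein (2022); see also Antolini, Dewar and Tanigawa (2025). The degeneration can lose one dimension on each connected group of cells, and the main task is to decide when the loss is real. For this we adapt an argument that Draisma, Rau and Yuen (2020) used for amoebas.

Throughout, $Y_1,\dots,Y_T$ are binary, and $M_t=1$ means that the subject has dropped out by time $t$, with $M_1=0$. Products, quotients and functions of vectors are taken coordinatewise.

## 2. Identification Problem

Let $x$ record the visit $t\ge2$, the covariates, and the earlier responses used by the model. It ranges over a finite set $X$, each element of which has positive probability. The covariates and $Y_1$ are always observed and have their own parameters. Given the covariates, the model is
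$$
\begin{aligned}
P(Y_t=1\mid Y_1,\dots,Y_{t-1})&=\operatorname{expit}u(x), & u&\in U,\\
P(M_t=1\mid M_{t-1}=0,Y_1,\dots,Y_T)&=\operatorname{expit}v(x,Y_t), & v&\in V.
\end{aligned}\tag{2.1}
$$
Here $U$ and $V$ are the column spaces of the two design matrices. **We assume that both are spanned by rational vectors and contain the constants.** An equality constraint within either regression is just a choice of $U$ or $V$. The number of parameters is $d=\dim U+\dim V$.

Call $e=(x,y)\in E=X\times\{0,1\}$ a *cell*, and put $N=|E|$. Write $a_e=(2y-1)u(x)$ and $b_e=-v(x,y)$, so that $a$ and $b$ range over subspaces $A$ and $B$ of $\mathbb R^E$. With $p=\operatorname{expit}a$ and $q=\operatorname{expit}b$,
$$
f_e:=P(Y_t=y,\ M_t=0\mid M_{t-1}=0,\ x)=p_eq_e .
$$
The observed law determines $f$. Conversely, its dependence on $(u,v)$ is through a product of factors $f_{x,y}$ and $1-f_{x,0}-f_{x,1}$ (Morikawa and Kano, 2014, Lemma 2.1). So identification concerns only the map $(a,b)\mapsto f$.

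**Definition 1.** The model is *finitely identifiable* if, for almost every $(u,v)$, only finitely many parameter values give the same $f$. It is *globally identifiable* if, for almost every $(u,v)$, only one does. Its *rank* $R$ is the maximal rank of the Jacobian of $\log f$.

**Lemma 2.1.** *The model is finitely identifiable if and only if $R=d$. If $R<d$, almost every parameter value lies on a manifold of dimension $d-R$ on which $f$ is constant.*

*Proof.* The rank equals $R$ outside a proper analytic subset, so the second statement is the constant rank theorem. In the coordinates $(e^a,e^b)$ the map is semialgebraic. An infinite fibre therefore contains an arc, along which the Jacobian is not injective. If $R=d$, the set of such singular points has dimension less than $d$. The same is true of its image, and of the regular points mapped into that image. ∎

We need some notation. For a subspace $W$ and a set of cells $P$, let $W_P$ be the restriction of $W$ to $P$, and let $W^P$ be the set of vectors of $W$ that vanish on $P$. Put
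$$d(P)=\dim A_P+\dim B_P,$$
and let $R(P)$ be the rank of the Jacobian of $(\log f_e)_{e\in P}$.

The *blocks* of $W$ are the parts of the finest partition for which $W=\bigoplus_Q W_Q$. A *circuit* is a minimal support of a nonzero vector annihilating $W$. Two standard facts will be used (Oxley, 2011). First, $gW\subset W$ if and only if the vector $g$ is constant on blocks. Second, two distinct cells share a block if and only if they share a circuit.

**Definition 2.** For a nonempty $P\subset E$, let $\mathcal G(P)$ be the bipartite multigraph whose vertices are the blocks of $A_P$ and the blocks of $B_P$. Each cell of $P$ is an edge joining the two blocks that contain it. Two cells of one block are *tied* if they lie on a common cycle, cycles of length two included.

The set $P$ is *flexible* if, for every block $Q$, the corresponding space $A_Q$ or $B_Q$ can be written as
$$
\big\{(\xi_{\mathrm{head}(e)}-\xi_{\mathrm{tail}(e)})_{e\in Q}:\ \xi\text{ arbitrary}\big\}\tag{2.2}
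$$
for a directed multigraph with arc set $Q$ in which tied cells have the same tail.

A single cell is flexible. So is a two-way layout on which one space consists of row effects and the other of row plus column effects; here one takes the rows as tails.

**Theorem 2.1.** *Let $\epsilon(P)=1$ if $P$ is flexible and $\epsilon(P)=0$ otherwise. Then*
$$
R=\min\sum_{P\in\mathcal P}\{d(P)-\epsilon(P)\},\tag{2.3}
$$
*where the minimum is over all partitions $\mathcal P$ of $E$. In particular, the model is finitely identifiable if and only if every such sum is at least $d$.*

The partition into single cells gives the usual bound $R\le N$.

To prove the theorem we complexify $A$ and $B$, which does not change ranks. "Generic" means outside a proper analytic subset. The image of the Jacobian, and a copy of its kernel, are
$$
\mathcal T=(1-p)A+(1-q)B,\qquad K=(1-p)A\cap(1-q)B .
$$
Both $A$ and $B$ contain a vector with entries $\pm1$, say $o$ and $o'$. Take $a\in A$ and $b\in B$ with no zero entry, and follow the path
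$$
(\mathrm i\pi o+\varepsilon a,\ \mathrm i\pi o'+\varepsilon b),\qquad\varepsilon\to0.\tag{2.4}
$$
Along it, $\varepsilon p\to1/a$ and $\varepsilon q\to1/b$. Hence $(1-p)A'\to A'/a$ and $(1-q)B'\to B'/b$ for any subspaces $A'\subset A$ and $B'\subset B$. Define
$$
L=A/a+B/b,\qquad K_0=A/a\cap B/b .
$$
By semicontinuity, $R(P)\ge\dim L_P$. The space $K_0$ always contains the constants.

Call $P$ *connected* if $L_P$ has a single block for generic $(a,b)$. The blocks and the circuits of $L$ are connected. The next two lemmas are proved in the Appendices.

**Lemma 2.2.**

*(i) Let $A'\subset A$ and $B'\subset B$ be subspaces. For generic $(a,b)$, every vector of $A'/a\cap B'/b$ is constant on the blocks of $A'/a+B'/b$. In particular, $\dim L_P=d(P)-1$ for connected $P$.*

*(ii) Let $P$ be connected, and let $g$ be a fixed vector lying in $L_P$ for generic $(a,b)$. Then $g$ is the sum of a vector constant on the blocks of $A_P$ and a vector constant on the blocks of $B_P$.*

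The dimension formula in (i) also follows from Theorem 3.1 of Bernstein (2022).

**Lemma 2.3.** *Let $P$ be connected, with $R(P)<d(P)$.*

*(i) At a generic point, $(1-p)A_P\cap(1-q)B_P$ is spanned by a vector that has no zero entry and is constant on every cycle of $\mathcal G(P)$.*

*(ii) The set $P$ is flexible.*

*Proof of Theorem 2.1.* **Upper bound.** Rank is subadditive over rows, so it suffices to show that $R(P)<d(P)$ for flexible $P$.

Put $s=-e^{-a}$, so that $p=1/(1-s)$. Since $s=\exp(\mathrm i\pi o-a)$, on a block $Q$ of $A_P$ we can write $s_e=\xi_{\mathrm{head}(e)}/\xi_{\mathrm{tail}(e)}$ with nonzero complex $\xi$. Direct calculation gives
$$
(1-p_e)\Big(\frac1{\xi_{\mathrm{tail}(e)}}-\frac1{\xi_{\mathrm{head}(e)}}\Big)=\frac1{\xi_{\mathrm{tail}(e)}} .
$$
So $(1-p)A_Q$ contains a vector $g^Q$ that has no zero entry and takes equal values on tied cells. The same holds for the blocks of $B_P$.

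We seek nonzero scalars with $\lambda_Qg^Q_e=\lambda_{Q'}g^{Q'}_e$ for every edge $e=QQ'$. They exist, because around any cycle the two factors contributed by each vertex cancel. The common values form a nonzero vector of $(1-p)A_P\cap(1-q)B_P$, as required.

**Lower bound.** Let $J_0$ be the set of cells on which the generic $K$ vanishes. Then $K=(1-p)A^{J_0}\cap(1-q)B^{J_0}$, and the path (2.4) gives $\dim K\le\dim K_0^{J_0}$ for the generic dimensions.

Let $J\supset J_0$ be the set of cells on which the generic $K_0^{J_0}$ vanishes, and put $L'=A^J/a+B^J/b$. We have
$$K_0^{J_0}=A^J/a\cap B^J/b,\qquad \dim A^J+\dim B^J=d-d(J).$$
Therefore
$$
R=d-\dim K\ge d(J)+\dim L'.\tag{2.5}
$$

Let $Q$ be a block of $L'$ outside $J$. By Lemma 2.2(i), some $g\in A^J/a\cap B^J/b$ is a nonzero constant on $Q$. Since $ga\in A^J$, the restriction of a generic $a$ to $Q$ lies in $(A^J)_Q$. Hence $(A^J)_Q=A_Q$, and likewise $(B^J)_Q=B_Q$. It follows that $L'_Q=L_Q$, so $Q$ is connected and $\dim L'_Q=d(Q)-1$.

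The generic $K$ does not vanish on $Q$, so $R(Q)<d(Q)$. By Lemma 2.3, $Q$ is flexible. Now (2.5) reads $R\ge d(J)+\sum_Q\{d(Q)-1\}$, and this is at least the minimum in (2.3). ∎

### 2.1 Identifiability of Hierarchical Models

Suppose that $X=\prod_{i\in I}S_i$, where each factor has at least two levels. The factors may be lagged responses, categorical covariates or the visit. We treat $y$ as one more factor.

A *hierarchical model* is given by two nonempty families closed under taking subsets: $\Delta$, of subsets of $I$, and $\Gamma$, of subsets of $I\cup\{y\}$. The space $U$ is spanned by the functions that depend only on the factors in some member of $\Delta$. The space $V$ is defined in the same way from $\Gamma$. Factors used by neither regression are discarded.

**Theorem 2.2.** *Every hierarchical model has rank $R=\min(d,N)$. It is therefore finitely identifiable if and only if $d\le N$.*

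*Proof.* For a set $J$ of factors, write $U_{[J]}$ and $V_{[J]}$ for the elements of $U$ and $V$ that depend only on those factors. For $J\subset I$, fixing the factors in $I\setminus J$ gives a *slice*. This is a hierarchical model with $N_J=2\prod_{i\in J}|S_i|$ cells and $d_J=\dim U_{[J]}+\dim V_{[J\cup y]}$ parameters. Summing over slices gives
$$
d\le (N/N_J)\,d_J.\tag{2.6}
$$

*Step 1: the blocks of $L$.* Permutations of the levels of the factors, including $y$, preserve $A$ and $B$ and act transitively on $E$. They therefore permute the blocks of $L$, and the stabilizer of a block $P$ is transitive on $P$.

Let $J'\subset I\cup\{y\}$ be maximal such that $P$ projects onto all level combinations of $J'$. We claim that this projection is injective. Suppose that $e,e'\in P$ agree on $J'$ and differ at a factor $i$. The permutations of the levels of $i$ that fix $e_i$ preserve $P$. So the fibre of the projection through $e$ contains every level of $i$. By transitivity so does every fibre, contradicting maximality.

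If $|P|=1$, then $L=\mathbb C^E$, so $R=N$ and $d>N$.

Otherwise $d(P)-1=\dim L_P<|P|$. With $J=J'\cap I$, this gives
$$
\dim U_{[J]}+\dim V_{[J']}\le d(P)\le|P| .
$$
If $y\in J'$, this says that $d_J\le N_J$. If $y\notin J'$, then $|P|=N_J/2$ and $\dim V_{[J\cup y]}\le2\dim V_{[J]}$, so again $d_J\le N_J$. In either case (2.6) gives $d\le N$.

This proves the theorem when $d>N$. From now on let $d\le N$, and suppose for a contradiction that the generic $K$ is nonzero. Writing $\mu(x)=\operatorname{expit}u(x)$, every element of $K$ has the form
$$
g_{x,y}=\{y-\mu(x)\}\,\delta(x),\qquad\delta\in U.\tag{2.7}
$$

*Step 2: the case $\dim U=1$.* Here $\mu$ is a scalar. By (2.7), $(y-\mu)(1+e^b)\in V$ for generic, and hence for all, $\mu$ and $b\in V$. So $1+e^b$ and $y(1+e^b)$ lie in $V$. Taking $b=0$ gives $y\in V$, and then $e^b$ and $ye^b$ lie in $V$.

Every factor of $I$ has a main effect in $V$, so the vectors $e^b$ span all functions of $x$. Thus $\dim V=N$, contradicting $d\le N$.

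*Step 3: the case $\dim U>1$.* We use induction on $|I|$; the case $I=\emptyset$ is covered by Step 2. If $d_J\le N_J$ for a proper subset $J$ of $I$, then $K$ vanishes on every slice, so $K=0$. We may therefore assume that
$$
d_J>N_J\quad\text{for every }J\subsetneq I.\tag{2.8}
$$
Step 1 then forces $J=I$. If $y\notin J'$, then $L$ has two blocks, and
$$d-1\ge\dim L=2\{d(P)-1\}\ge d+\dim U-2,$$
which is impossible. So $E$ is connected, and Lemma 2.3(i) applies to a vector $g$ of the form (2.7).

Since $g$ has no zero entry, $g_{x,0}\ne g_{x,1}$. Hence $(x,0)$ and $(x,1)$ lie on no common cycle. They share a block of $A$, so they lie in different blocks of $B$.

Let $I_0\neq\emptyset$ be the set of factors used by $\Delta$. We claim that $F\cup\{i\}\in\Gamma$ for every $i\in I_0$ and $F\in\Gamma$. If not, some minimal nonmember $D$ of $\Gamma$ contains $i$. Choosing two levels of each factor in $D$, and one level of every other factor, gives a circuit of $B$. So if $x$ and $x'$ differ only at $i$, the cells $(x,y)$ and $(x',y)$ share a block of $B$, for each $y$. There are two possibilities.

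- The cells over $x$ and those over $x'$ lie in different blocks of $A$. Then the four cells form a cycle, which has just been excluded.
- They lie in the same block of $A$. Then cycles of length two give $g_{x,y}=g_{x',y}$ for both $y$. By (2.7), $\mu(x)=\mu(x')$, which is false for generic $u$.

This proves the claim. With $J=I\setminus I_0$, it gives $\dim V=(N/N_J)\dim V_{[J\cup y]}$. Since $\dim V<N$, we obtain $d_J=1+\dim V_{[J\cup y]}\le N_J$, contradicting (2.8). ∎

### 2.2 Global Identifiability

A finite ambiguity disappears when a binary covariate, such as a treatment arm, is added to both regressions and acts additively on the dropout logit.

**Theorem 2.3.** *Let model (2.1) be finitely identifiable, and let $U_1$ be a subspace of $U$ containing the constants. For a binary covariate $z$, replace the two linear predictors by*
$$
u(x)+z\,u_1(x),\qquad v(x,y)+\gamma z,\qquad u_1\in U_1,\ \gamma\in\mathbb R .
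$$
*Then the enlarged model is globally identifiable.*

*Proof.* Put $w=e^v$. We first dispose of two special cases.

If all elements of $V$ depend only on $x$, then $f_{x,1}/f_{x,0}=e^{u(x)}$ identifies the parameters in each arm.

If $V$ consists of the functions of $y$, finite identifiability forces $\dim U\ge2$. The matrix $(f_{x,y})$ then has rank two generically. The equations $\sum_yf_{x,y}(1+w_y)=1$ identify $w$, and hence $u$, in each arm.

In all other cases a generic $v$ is neither a function of $x$ alone nor a function of $y$ alone. The rational functions
$$
r_x(\eta)=(1+\eta w_{x,0})/(1+\eta w_{x,1})
$$
are then not all equal. Since $r_x(0)=1$, they are not all proportional.

Let $\theta=(u,v)$ and $\Lambda=U_1\times\mathbb R1$. The two arms have parameters $\theta$ and $\theta+\lambda$, with $\lambda\in\Lambda$. By semialgebraic cell decomposition (Bochnak, Coste and Roy, 1998), near almost every $\theta$ the solutions $\theta'$ of $f(\theta')=f(\theta)$ are given by finitely many analytic branches $\varphi(\theta)$. A solution for the enlarged model corresponds to two branches with
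$$\varphi_1(\theta+\lambda)-\varphi_0(\theta)\in\Lambda .$$
Locally, this condition holds either on a null set of $(\theta,\lambda)$ or identically. If it holds identically, both branches map cosets of $\Lambda$ into cosets of $\Lambda$. It remains to show that such a branch is the identity.

Starting at a generic $\theta$, multiply $e^u$ by $\kappa$ and $w$ by $\eta$, with $(\kappa,\eta)$ near $(1,1)$. The dropout odds of the branch become $\eta'w'$, where $w'$ is fixed and $\eta'$ is an analytic function of $(\kappa,\eta)$. Both solutions give the same dropout probability, so
$$\sum_yf_{x,y}\,\eta w_{x,y}=\sum_yf_{x,y}\,\eta'w'_{x,y}.$$
With $\rho=\eta/\eta'$, this is
$$
(\rho w_{x,0}-w'_{x,0})+(\rho w_{x,1}-w'_{x,1})\,\kappa e^{u(x)}r_x(\eta)=0\quad\text{for all }x .
$$

Suppose that $\rho$ is not constant. Then every $\kappa r_x(\eta)$ is locally a function of $\rho$, so the differentials of their logarithms are proportional. They have the same derivative in $\kappa$, so they are equal. This makes all the $r_x$ proportional, a contradiction.

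Hence $\rho$ is constant, and varying $\kappa$ gives $w'=\rho w$. The two solutions thus have the same dropout probabilities, and therefore the same response probabilities. ∎

### 2.3 Examples of Unidentifiable Models

The following examples show that Theorem 2.2 needs both a hierarchical model and a binary response, and that its conclusion cannot be strengthened to uniqueness. In each, $x=(i,j)$, where $i$ has two levels and $j$ has $k\ge3$ levels. The response distribution is an unrestricted function of $i$.

**Example 1 (a non-hierarchical model).** Let $v(i,j,0)$ be unrestricted, and let $v(i,j,1)=\alpha_i+\beta_j$. Then $d=3k+3\le4k=N$, so the count is satisfied. The cells with $y=1$, however, form a flexible set with $d(P)=k+3$. Taking the other cells singly in (2.3) gives $R\le3k+2<d$.

**Example 2 (two solutions).** Consider the hierarchical model with dropout odds $m_{iy}n_{jy}$. It has $d=2k+4<4k$, so it is finitely identifiable. Since
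$$
1/f_{ijy}=(m_{iy}/p_{iy})\,(1/m_{iy}+n_{jy}),
$$
the value of $f$ is unchanged by the substitution
$$
m_{iy}\mapsto\frac{m_{iy}}{1+c_ym_{iy}},\qquad n_{jy}\mapsto n_{jy}-c_y,\qquad p_{iy}\mapsto\frac{p_{iy}}{1+c_ym_{iy}}.\tag{2.9}
$$
For nonzero $c_0$ and $c_1$, the new response probabilities sum to one exactly when
$$
\frac{p_{i0}}{m_{i1}c_1}+\frac{p_{i1}}{m_{i0}c_0}=-1,\qquad i=1,2 .
$$
Take $p_{iy}=1/2$, $(m_{10},m_{11})=(1,1/3)$, $(m_{20},m_{21})=(1/2,1/4)$ and $n_{j0}>1$. This linear system in $(1/c_0,1/c_1)$ is then nonsingular, with solution $(c_0,c_1)=(1,-1)$, and all the new parameters are admissible. The second solution persists on an open set of parameters, however large $N-d$ is.

**Example 3 (three categories).** Use the model of Example 2 with a response taking three values. There are $3k+7\le6k$ parameters, so the count is satisfied. But (2.9) now has three constants $c_y$, subject to only two normalizing equations. By the implicit function theorem, almost every parameter value lies on a curve of equivalent values.

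## 3. Application to the DMPA Trial

Morikawa and Kano (2014) asked about equality constraints in the AR(1) model
$$
u=\theta_{t0}+\theta_{t,t-1}y_{t-1},\qquad v=\tau_{t0}+\tau_{t,t-1}y_{t-1}+\tau_{tt}y_t .
$$
Let there be $n=T-1\ge2$ follow-up visits, with visit-specific intercepts. Suppose that $m$ of the three slopes are common to all visits. With the visit as a factor, this model is hierarchical, and
$$d=(5-m)n+m,\qquad N=4n .$$
By Theorem 2.2 it is finitely identifiable if and only if $m\ge2$. In particular, the constraint $\tau_{22}=\dots=\tau_{TT}$ alone leaves exactly one unidentified dimension, however long the study is.

Table 1 applies Theorems 2.2 and 2.3 to the design of the DMPA trial, where $T=4$. In the models that include the dose, it is allowed to affect dropout, so it is not an instrument.

**Table 1.** Identifiability guaranteed for some models of the DMPA trial.

| Model | $d$ | $N$ | Identifiability |
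|---|---|---|---|
| One visit; one lag and dose in both regressions | 7 | 8 | finite |
| The same, with dose × lag in the response model | 8 | 8 | finite |
| The same, with dose × lag in both regressions | 9 | 8 | fails |
| Three visits; AR(1) with common $\tau_{tt}$ | 13 | 12 | fails |
| Three visits; AR(1) with common $\tau_{t,t-1}$ and $\tau_{tt}$ | 11 | 12 | finite |
| The same, with one dose effect in each regression | 13 | 24 | global |
| Visit 3 or 4; two lags and dose in both regressions | 9 | 16 | global |

## 4. Conclusions and Discussion

For hierarchical logistic models with a binary response, counting parameters decides finite identifiability. When the count fails, the excess $d-N$ is exactly the number of parameters that a sensitivity analysis must fix. For other designs, formula (2.3) gives the corresponding number, and flexible sets are the only correction that is needed.

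The results have three limitations. First, they concern almost all parameter values. Exceptional values exist, such as $\theta_{t,t-2}=0$ in the AR(2) model, and estimation near them can be unstable. Second, identification without an instrument relies on the logit link and on the interactions omitted from the model. Third, Theorem 2.3 is only a sufficient condition for uniqueness. We have not classified all models with a finite ambiguity, nor treated marginal and hybrid models.

## Appendix A. Proof of Lemma 2.2

**(i)** Consider the map $(a',b')\mapsto\log(a'/b')$ on $(a+A')\times(b+B')$, near a generic $(a,b)$. It has constant rank, and the image of its differential is $A'/a'+B'/b'$. By the constant rank theorem, this image is locally constant along fibres.

If $g\in A'/a\cap B'/b$, the points $(a(1+tg),\,b(1+tg))$ lie in one fibre. So multiplication by $1+tg$ preserves $A'/a+B'/b$ for small $t$. Hence multiplication by $g$ does too, and $g$ is constant on blocks. For connected $P$, it follows that $A_P/a\cap B_P/b$ consists of the constants, which gives the dimension formula.

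**(ii)** We use the following facts (Edmonds, 1970). The base polytope of a matroid is the convex hull of the indicator vectors of its bases.

- The convex hull of the common bases of two matroids is the intersection of their base polytopes.
- The linear functions that are constant on a base polytope are those whose coefficients are constant on the blocks.
- Suppose that $w$ takes the values $w_1>\dots>w_k$, with upper level sets $P_1\subset\dots\subset P_k$. Its maximum on the base polytope is $\sum_{j<k}(w_j-w_{j+1})\operatorname{rank}(P_j)+w_k\operatorname{rank}(P_k)$.

*The case of a circuit.* Suppose first that $P$ is a circuit of $L$, with annihilating vector $c$. By (i), $|P|=d(P)$. For every nonempty $P'\subsetneq P$, we have $|P'|=\dim L_{P'}<d(P')$.

Let $\mathbf A$ and $\mathbf B$ be matrices whose columns are bases of $A_P$ and $B_P$. Define
$$
\Phi(z)=\det[\mathbf A,\ \operatorname{diag}(z)\mathbf B]=\sum_J\pm\det\mathbf A_{P\setminus J}\,\det\mathbf B_J\prod_{e\in J}z_e ,
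$$
where the subscripts select rows. At $z=a/b$ the matrix has corank one. Its kernel corresponds to $(a,-b)$, and its left kernel is spanned by $c/a$. By the formula for the derivative of a determinant, $(z_e\partial_e\Phi)_e$ is a nonzero multiple of $c$ at this point.

The closure of $\{a/b\}$ is an irreducible hypersurface on which $\Phi$ vanishes. Its equation involves every variable, because $c$ has no zero entry. Since $\Phi$ is nonzero and has degree at most one in each variable, $\Phi$ is that equation.

The hypothesis on $g$ says that $\sum_eg_ez_e\partial_e\Phi$ vanishes on the hypersurface. It is therefore a constant multiple of $\Phi$. So $\sum_{e\in J}g_e$ is the same for all $J$ such that $J$ is a base for $B_P$ and $P\setminus J$ is a base for $A_P$. Writing $\Pi_A$ and $\Pi_B$ for the base polytopes, we conclude that $g$ is constant on $\Pi_B\cap(1-\Pi_A)$.

The relative interiors of $\Pi_B$ and $1-\Pi_A$ meet. Otherwise these polytopes could be properly separated, which would give a nonconstant $w$ with
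$$\max_{\Pi_A}w+\max_{\Pi_B}w-\sum_ew_e\le0 .$$
But the left side equals $\sum_{j<k}(w_j-w_{j+1})\{d(P_j)-|P_j|\}$, which is positive.

The direction space of the intersection is therefore the intersection of the two direction spaces. Taking annihilators gives the required decomposition of $g$.

*The general case.* Let $P$ be connected. The claim is trivial if $|P|=1$. Otherwise, at a generic point write $g=\alpha+\beta$, with $\alpha\in A_P/a$ and $\beta\in B_P/b$.

By (i), on each circuit such a decomposition is unique up to a constant. The previous case supplies one that does not depend on $(a,b)$. Any two cells share a circuit, so all the differences $\alpha_e-\alpha_{e'}$ are independent of $(a,b)$.

After normalizing one entry of $\alpha$, both $\alpha$ and $\beta$ are fixed vectors. They satisfy $\alpha A_P\subset A_P$ and $\beta B_P\subset B_P$, so they are constant on the respective blocks. ∎

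## Appendix B. Proof of Lemma 2.3

Restrict all spaces to $P$, and drop the subscript. By Lemma 2.2(i) and the hypothesis,
$$R=\dim L=d-1 .$$
For generic $(a,b)$, the path (2.4) therefore eventually consists of points of rank $R$. Along it, $\mathcal T\to L$, and the line $K$ tends to the line of constants. So $K$ is generically spanned by a vector $g$ with no zero entry.

For a block $Q$ of $A$ or $B$, let $1_Q$ be its indicator. Then $1_QK\subset\mathcal T$.

**Step 1: a fixed subspace.** We show that there is a subspace $H$ such that, at every point of rank $R$,
$$
K\subset H\quad\text{and}\quad1_QH\subset\mathcal T\ \text{ for all blocks }Q.\tag{B.1}
$$
The argument follows the pattern of Lemma 9 and Proposition 5 of Draisma, Rau and Yuen (2020).

Since $A$ and $B$ are rational, $(e^a,e^b)$ ranges over an algebraic torus, on which $p$, $q$ and $f$ are rational functions. Let $\Omega$ be the nonempty Zariski open set on which these functions are finite and nonzero, the rank is $R$, and $f$ is a smooth point of the closure of the image. On $\Omega$, the space $\mathcal T$ is the tangent space of that closure in logarithmic coordinates. It is therefore constant on the fibres of $f$.

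Let $C$ be a connected component of such a fibre. It is a smooth curve, and $d\log p$ carries its tangent line onto $K$. Let $H_C$ be the span of the lines $K$ along $C$. Since $\mathcal T$ is constant on $C$, the space $H_C$ satisfies (B.1) on $C$.

A vector $c$ annihilates $H_C$ exactly when $\sum_ec_e\,d\log p_e=0$ on $C$. Taking residues gives
$$\sum_ec_e\operatorname{ord}_\zeta p_e=0$$
at each point $\zeta$ of the smooth completion of $C$. Conversely, if an integer vector $c$ solves these equations, then $\prod_ep_e^{c_e}$ has no zeros or poles, and so is constant. The equations have integer coefficients, so $H_C$ is a rational subspace.

For each of the countably many rational subspaces $H$, condition (B.1) defines a Zariski closed subset of $\Omega$. These subsets cover $\Omega$, which is irreducible, so one of them is all of $\Omega$. By continuity, (B.1) then holds at every point of rank $R$.

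**Step 2: cycles.** Taking the limit along (2.4) gives $1_QH\subset L$ for generic $(a,b)$. Let $h\in H$. By Lemma 2.2(ii), the value of $1_Qh$ on an edge of $\mathcal G(P)$ is a sum of two weights attached to its endpoints. Hence its alternating sum around any cycle is zero.

If a cycle passes through the vertex $Q$ by the edges $e$ and $e'$, these are its only edges in $Q$, and they have opposite signs. So $h_e=h_{e'}$. Thus every element of $H$ is constant on cycles, which proves (i).

**Step 3: the fibres are linear in $p$.** Fix a block $Q$ of $A$; the blocks of $B$ are treated in the same way. At a point of rank $R$, define
$$
D=\{h\in\mathbb C^Q:\ h\text{ is equal on tied cells, and }h\,p\,A_Q\subset\mathcal T\},
$$
where vectors on $Q$ are extended by zero. We claim that $\dim D\le1$ generically. By semicontinuity along (2.4), it suffices to show that $h$ is constant whenever it is equal on tied cells and $hA_Q/a\subset L$.

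The graph $\mathcal G(P)$ is connected, since otherwise $L$ would split. Delete the vertex $Q$. Two cells of $Q$ are tied exactly when they lead to the same component of the remaining graph. So $h$ extends to a vector $\tilde h$ on $P$ that is constant on each component together with the edges leading to it.

This extension is constant on every block of $A$ or $B$ other than the vertex $Q$. Together with $hA_Q/a\subset L$, this gives $\tilde hL\subset L$. Since $P$ is connected, $\tilde h$ is constant, and the claim follows.

Now move along the fibre through a generic point, writing $p(t)$ for the value of $p$, with $p(0)=p$. By Step 2, the vector $p(t)/p-1$ is equal on tied cells. Both $(1-p(t))A_Q$ and $(1-p)A_Q$ lie in the fixed space $\mathcal T$. Subtracting shows that the restriction of $p(t)/p-1$ to $Q$ lies in $D$. Its derivative at $t=0$ is a nonzero multiple of $g$. Since $\dim D\le1$,
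$$
p_e(t)=p_e\{1+\tau(t)g_e\},\qquad e\in Q,
$$
for a nonconstant scalar function $\tau$.

**Step 4: the directed graph.** In terms of $s=-e^{-a}=1-1/p$, Step 3 says that along the fibre
$$
s_e(\tau)=\frac{\tau-\beta_e}{\tau-\alpha_e},\qquad\alpha_e=-\frac1{g_e},\qquad\beta_e=\frac{1-p_e}{p_eg_e},\qquad e\in Q.
$$
Form a directed multigraph whose vertices are the distinct numbers among the $\alpha_e$ and $\beta_e$, with one arc from $\alpha_e$ to $\beta_e$ for each $e\in Q$. Tied cells have the same $g_e$, and hence the same tail. Let $A'$ be the space (2.2) of this graph.

Since $s(\tau)\in\exp A_Q$, we have $\prod_es_e(\tau)^{c_e}=1$ identically for every integer vector $c$ annihilating $A_Q$. So the vector of orders $(\operatorname{ord}_\zeta s_e)_{e\in Q}$ lies in $A_Q$ for every $\zeta\in\mathbb C$. These vectors span $A'$, and therefore $A'\subset A_Q$.

On the other hand, $s(0)=\beta/\alpha$ lies in $\exp A'$. There are only finitely many spaces of the form (2.2) on $Q$. A generic point of $\exp A_Q$ lies in none of the proper subtori that they define. Hence $A'=A_Q$.

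This holds for every block of $A$ and of $B$, so $P$ is flexible. ∎
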